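# Lower Bounds for the Weber Problem with One Spherical Barrier

Claude

*Autonomous unpublished manuscript*

**Abstract**

For location problems with $M$ existing facilities and one circular barrier, Klamroth (2004) divided the feasible region into $O(M^2)$ cells of algebraic invariance that can be searched by convex methods. We determine how far this approach extends to the weighted Weber problem with one ball as barrier in $\mathbb{R}^n$, for fixed $n\ge3$. Convexity on the cells fails. There are $O(M^n)$ cells, and this many can be relevant: we construct facilities for which $\Omega(M^n)$ cells contain local minima simultaneously, and for which each of $\Omega(M^n)$ cells contains a global minimum under suitable weights. For $L$-bit data, the optimal value can be found within $2^{-L}$ in expected time $M^{n+\varepsilon}L^{O(1)}$. Under the Strong Exponential Time Hypothesis the exponent $n$ is best possible for $n\ge4$, and the exponent is at least $2$ for $n=3$.

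**Keywords:** *location, barriers to travel, local minima, conditional lower bounds*

## 1 Introduction

A region that cannot be crossed turns a convex location problem into a non-convex one. A common remedy is to cut the feasible set into cells on which all distances have a fixed formula, and to search every cell. It is then natural to ask whether all these cells are needed, and whether some other method could be much faster.

Katz and Cooper (1981) introduced the Weber problem with one circular barrier. Klamroth (2004) proved that its objective is convex on the open convex subsets of $O(M^2)$ *cells of algebraic invariance* (CAI's), and proposed the study of more general barriers. This is the work closest to ours. Other planar results include decompositions for polyhedral barriers (Klamroth, 2001) and for block norms (Dearing *et al.*, 2005), branch and bound (Hansen *et al.*, 2000), and genetic algorithms (Bischoff and Klamroth, 2007).

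In higher dimensions, the Weber problem without barriers can be solved to high accuracy in nearly linear time (Cohen *et al.*, 2016). Drezner and Wesolowsky (1978) studied location on the surface of a sphere, and Albano *et al.* (2026) describe the singularities of the distance to one point around an obstacle. Conditional lower bounds are known for problems with several new facilities (see Blank *et al.*, 2026). We know of no earlier superlinear lower bound for one new facility and one ball, either on the number of local minima or on the running time.

Fix $n\ge3$. Let $B$ be the closed Euclidean unit ball in $\mathbb{R}^n$, let $S=\partial B$, and let $\mathcal F=\mathbb{R}^n\setminus\operatorname{int}B$. The *barrier distance* $l_B(X,Y)$ is the length of a shortest path from $X$ to $Y$ in $\mathcal F$. Given existing facilities $Ex_1,\dots,Ex_M\in\mathcal F$ with weights $w_m>0$, we consider

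$$\min_{X\in\mathcal F}\ f(X)=\sum_{m=1}^M w_m\,l_B(X,Ex_m).\tag{1}$$

The letters $c,C$ denote positive constants. Unless stated otherwise, they and the constants in $O(\cdot)$ depend only on $n$. We write $s_\pm=\max(\pm s,0)$.

Section 2 examines the barrier distance and shows that piecewise convexity fails. Section 3 contains the main construction, which reproduces a prescribed sum of univariate functions as a Weber objective. Section 4 deduces that $\Theta(M^n)$ cells are relevant in the worst case. Section 5 gives an algorithm with exponent $n+\varepsilon$ and a conditional lower bound that matches it for $n\ge4$. Section 6 lists what remains open.

## 2 Properties of the Barrier Distance $l_B$

We write $X=(u,\alpha)$ for the point $u/\cos\alpha$, where $u\in S$ and $0\le\alpha<\pi/2$. Let $\theta(u,a)$ be the angle between $u,a\in S$, and put

$$g(\alpha)=\tan\alpha-\alpha .$$

Then $g(\alpha)\ge\alpha^3/3$, with difference $O(\alpha^5)$ for $\alpha\le1$. Two points are *visible* from each other if the segment between them lies in $\mathcal F$.

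**Lemma 1.** *Let $X=(u,\alpha)$, $A=(a,\beta)$ and $\theta=\theta(u,a)$. Then $l_B(X,A)\ge\theta$, and $A$ is visible from $X$ if and only if $\theta\le\alpha+\beta$. If $\theta\ge\alpha+\beta$, then*
$$l_B(X,A)=g(\alpha)+g(\beta)+\theta .$$

*Proof.* Radial projection from $\mathcal F$ to $S$ does not increase lengths, which gives the first claim. The points are visible exactly when both lie in a half-space $\{Y:Y\cdot v\ge1\}$ with $v\in S$. This means that the caps of radii $\alpha,\beta$ about $u,a$ intersect.

Now rotate each point of a path about the line $\mathbb{R}a$ into one half-plane containing $X$. This preserves norms and does not increase length, so the planar formula of Katz and Cooper (1981) applies. The two tangents have lengths $\tan\alpha$ and $\tan\beta$, and the arc has length $\theta-\alpha-\beta$. $\square$

It follows that Theorem 1 of Klamroth (2004) has no analogue for $n\ge3$, however the cells are chosen.

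**Proposition 1.** *The function $l_B(\cdot,A)$ is not convex in any neighborhood of a point $X$ with $\alpha>0$ and $\pi/2+\alpha<\theta<\pi$.*

*Proof.* Move $X$ by $h$ in a direction orthogonal to $X$ and $a$, and let $r=|X|$. Up to $O(h^4)$, $g(\alpha)$ changes by $h^2\sin\alpha/(2r)$ and $\theta$ changes by $h^2\cot\theta/(2r^2)$. The second derivative is therefore $(\tan\alpha+\cot\theta)/r^2<0$. $\square$

Most of our facilities come in *pairs* of equal weight, one at $(a,\beta)$ and one at $-a$. Put

$$P_{a,\beta}(X)=l_B(X,(a,\beta))+l_B(X,-a)-g(\beta)-\pi,\qquad E(\sigma,\alpha)=\tfrac16\sigma_-^2(3\alpha+\sigma_-).$$

**Lemma 2.** *Let $X=(u,\alpha)$, $\theta=\theta(u,a)$, $s=\beta-\theta$ and $P=P_{a,\beta}(X)$.*

*(i) $P\ge0$. If $\alpha+\beta\le\theta\le\pi-\alpha$, then $P=2g(\alpha)$. If $\beta=0$, then $P\ge g(\alpha)$.*

*(ii) If $\beta>0$ and $\alpha,|s|\le\xi\le\beta/2$, then*
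$$P=2g(\alpha)+\frac{s^3}6-\frac{s\alpha^2}2-\frac{\alpha^3}3+E(s+\alpha,\alpha)+O(\xi^4/\beta).$$

*(iii) If $s\ge0$, then $P\ge cs^3-2(|X|-1)$.*

*Proof.* Part (i) follows from the triangle inequality and Lemma 1. For its last claim, note that one of $\theta$ and $\pi-\theta$ exceeds $\alpha$.

In (ii) we have $\theta\le\pi-\alpha$. With $\sigma=s+\alpha$, the three monomials sum to $\sigma^2(\sigma-3\alpha)/6$. For $\sigma\le0$ this cancels $E$, and the claim is part of (i). For $\sigma\ge0$ the point $(a,\beta)$ is visible. Differentiating the Euclidean distance with $\alpha,\beta$ fixed gives

$$\frac{\partial P}{\partial s}=1-\frac{|X|}{\sqrt{1+k^2}},\qquad k=\frac{\cos\theta-|X|\cos\beta}{\sin\theta}.\tag{2}$$

Since $\sin\theta\ge c\beta$, we have $k=s+O(\xi^2/\beta)$. Hence $\partial P/\partial s=(s^2-\alpha^2)/2+O(\xi^3/\beta)$. Integrating from $s=-\alpha$ proves (ii).

For (iii), first let $\alpha=0$. Then (2) holds with $k\ge s$, because $\cos\theta-\cos\beta\ge s\sin\theta$. Integration gives $P_{a,\beta}(u)\ge cs^3$. Moving from $u$ to $X$ changes each distance by at most $|X|-1$. $\square$

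Next we show that facilities on $S$ can generate arbitrary cubic Taylor polynomials at many points at once. This is false in the plane, where $\theta$ is piecewise linear.

Let $e_1,\dots,e_n$ be the standard basis and identify $\mathbb{R}^{n-2}$ with the span of the first $n-2$ vectors. Let $\Gamma$ be the unit circle in the span of $e_{n-1},e_n$. For $j=1,\dots,N$, let $u_j\in\Gamma$ satisfy $u_j\cdot e_n=j/(2N)$ and $u_j\cdot e_{n-1}>0$. The angles between these points lie in $[1/(2N),\pi/6]$. With $u_j'$ a unit tangent of $\Gamma$ at $u_j$, define the chart

$$U_j(y)=\frac{u_j+x+zu_j'}{\sqrt{1+|y|^2}},\qquad y=(x,z)\in\mathbb{R}^{n-2}\times\mathbb{R}.$$

**Lemma 3.** *There are $O(N)$ points $a_i\in S$, each at an angle between $cN^{-5}$ and $\pi/2$ from every $u_j$, with the following property. Let $p_1,\dots,p_N$ be polynomials on $\mathbb{R}^{n-1}$ of degree at most $3$ with coefficients in $[-1,1]$. Then there is a function*
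$$\Psi(u)=\sum_i\psi_i\,\theta(u,a_i),\qquad \psi_i\in\mathbb{R},\quad\sum_i|\psi_i|=O(N^6),$$
*such that $p_j$ is the third-order Taylor polynomial of $\Psi\circ U_j$ at $0$ for every $j$.*

*Proof.* For $v\in\mathbb{R}^{n-1}\setminus\{0\}$, let $J(v)$ list the number $1$, the coordinates of $v$, and the partial derivatives of $|v|$ of orders $0$ to $3$. We claim that these functions of $v$ are linearly independent. A linear relation splits according to degree of homogeneity and parity. Thus only relations among the second derivatives, or among the third derivatives, need attention.

A relation among second derivatives is a symmetric matrix $A$ with $A(v,v)=(\operatorname{tr}A)|v|^2$. Taking traces gives $(n-2)\operatorname{tr}A=0$, so $A=0$. A relation among third derivatives is a symmetric tensor $A$ with $A(v,v,v)=(b\cdot v)|v|^2$, where $b_i=\sum_kA_{ikk}$. Taking Laplacians gives $6b=(2n+2)b$, so again $A=0$. We may therefore fix finitely many $v_i$ such that the vectors $J(v_i)$ form a basis.

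Use the points $a_{j,i}=U_j(\kappa v_i)$, with $\kappa$ small. Near $Y=0$, the function $\theta(U_j(\kappa Y),a_{j,i})/\kappa$ is independent of $j$ and extends smoothly to $\kappa=0$, where it equals $|Y-v_i|$. The basis property persists for small $\kappa$, with bounded inverse. Hence there are $\psi_{j,i}=O(1/\kappa)$, linear in $p_j$, such that

$$\sum_i\psi_{j,i}=0,\qquad\sum_i\psi_{j,i}v_i=0,\tag{3}$$

and such that $\sum_i\psi_{j,i}\theta(U_j(y),a_{j,i})$ has Taylor polynomial $p_j$.

For $k\ne j$ and $|y'|\le1/(4N)$, the derivatives of $\theta(U_k(y),U_j(y'))$ up to order five are $O(N^4)$ at $y=0$. Expanding in $y'$ and using (3), we see that the $j$th group contributes $O(\kappa N^4)$ to each Taylor coefficient at $u_k$. So the linear map from the requested polynomials to the obtained ones differs from the identity by $O(\kappa N^5)$ in the maximum norm. For $\kappa=cN^{-5}$ this is at most $1/2$, and the Neumann series inverts the map. $\square$

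## 3 Weber Problems with a Prescribed Objective Function

Let $N,R,\Lambda$ be positive integers. In this section a quantity is called *polynomial* if its absolute value is at most $(N+R+\Lambda)^C$. We consider points $(j,x,t)\in\{1,\dots,N\}\times\mathbb{R}^{n-2}\times\mathbb{R}$, and write $Q(R)$ for the set of those with $|x|_\infty,|t|\le R$.

A *ridge system* consists of at most $\Lambda$ forms

$$\lambda_i(j,x,t)=\mu_ij+\nu_i(\omega_i\cdot x+t),\qquad|\omega_i|=1,\quad|\mu_i|\le\Lambda,\quad1\le\nu_i\le\Lambda,\tag{4}$$

together with $\Lambda$-Lipschitz *profiles* $\varphi_i:\mathbb{R}\to[0,1]$. We put $\Phi=\sum_i\varphi_i\circ\lambda_i$.

**Theorem 1.** *For every ridge system there are a problem (1) with $M=O(\Lambda^5(N+R))$, numbers $f_0$ and $\delta>0$, a compact set $\mathcal D\subset\mathcal F$ and a continuous map $\Pi:\mathcal D\to Q(7R)$ such that $F=(f-f_0)/\delta^3$ has the following properties.*

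*(a) Every point of $Q(R)$ equals $\Pi(X)$ for some $X\in\mathcal D$ with $F(X)\le\Phi(\Pi(X))+0.1$.*

*(b) If $X\in\mathcal F$ and $F(X)\le1$, then $X\in\mathcal D$ and $F(X)\ge\Phi(\Pi(X))-0.1$.*

*(c) Two points of $\mathcal D$ see different sets of facilities if their images differ in $j$, or differ by at least $0.1$ in some $\lambda_i$.*

*The coordinates of the facilities, the weights, $f_0$ and $1/\delta$ are polynomial. The facilities, $\mathcal D$ and $\Pi$ do not depend on the profiles.*

The set $\mathcal D$ will consist of $N$ small regions just above the points $u_j$. One family of distant facilities casts shadow boundaries through all these regions and produces a spline in each. Since weights are positive, this spline equals $\Phi$ only up to a cubic polynomial. Lemma 3 can remove a cubic in the angular variables. We therefore tie the height above $S$ to the angular variable $z$, which allows us to remove cubic terms involving the height as well.

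We start with the spline. Let $b_0=\Lambda(N+7nR)+1$, so that $|\lambda_i|\le b_0-1$ on $Q(7R)$. The *knots* are the multiples $b$ of $h=1/(450\Lambda^3)$ in $[-b_0,b_0]$.

**Lemma 4.** *There are positive polynomial numbers $\gamma_{i,b}$ and a polynomial $q(j,x,t)$ of degree at most $3$, with polynomially bounded coefficients, such that*
$$\Big|\sum_{i,b}\gamma_{i,b}(b-\lambda_i)_+^2-q-\Phi\Big|\le0.04\quad\text{on }Q(7R).$$

*Proof.* The quadratic B-spline $\chi_0(v)=\frac12\sum_{k=0}^3(-1)^{k+1}\binom3k(k-v)_+^2$ is nonnegative and supported on $[0,3]$, and its integer translates sum to $1$ (de Boor, 1978). Put $h_0=3\Lambda h$. Then $\sum_k\varphi_i(kh_0)\chi_0(\lambda/h_0-k)$ differs from $\varphi_i(\lambda)$ by at most $3h_0\Lambda=1/(50\Lambda)$. For $|\lambda|\le b_0-1$, this sum is a combination of the functions $(b-\lambda)_+^2$ with coefficients of absolute value at most $4/h_0^2$.

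Add $5/h_0^2$ to the coefficient of every knot, which makes all coefficients positive. Let $v=(b_0-\lambda)/h$ and $\chi_1(v)=v(v+1)(2v+1)/6$. Since $\chi_1(v)-\chi_1(v-1)=v^2$,

$$\sum_b(b-\lambda)_+^2=h^2\big(\chi_1(v)-\chi_1(v-\lfloor v\rfloor-1)\big).$$

We have $|\chi_1|\le1/60$ on $[-1,0]$. So the added function is a cubic in $\lambda$ up to an error $5h^2/(60h_0^2)\le1/(50\Lambda)$. Now sum over $i$. $\square$

We next define the function that $F$ will approximate near $u_j$. Its variables are $y=(x,z)$ and $\tau=T+t\ge0$, and it has parameters $T>b_0$, $V$ and $Z$. Let $\mathcal L_j$ be the following list of affine functions $s(y)$ with weights $w$. Each function has a unit gradient.

| Type | $s(y)$ | $w$ |
|---|---|---|
| ridge $(i,b)$ | $\omega_i\cdot x-T+(\mu_ij-b)/\nu_i$ | $2\nu_i^2\gamma_{i,b}/T$ |
| $x$-walls, $1\le k\le n-2$ | $\pm x_k+3R-T$ | $V$ |
| $z$-walls | $Z\pm z$ | $V(T\pm2R)$ |

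Put $W=2VZ$ and

$$\zeta=\zeta_j(y)=\frac1W\sum_{\mathcal L_j}ws=T+\frac{2Rz}Z+\frac{r_j(x)}W,\tag{5}$$

where $r_j$ is affine and independent of $Z$. Define

$$G_j(y,\tau)=\frac W6(\tau-\zeta)^2(2\tau+\zeta)+\sum_{\mathcal L_j}wE(s+\tau,\tau)-q(j,x,\zeta-T).\tag{6}$$

**Lemma 5.** *There are polynomial $T,V,Z_0$ such that the following hold for all $Z\ge Z_0$.*

*(a) For $(j,x,t)\in Q(R)$ there is $z\in[-Z,Z]$ with $G_j\le\Phi(j,x,t)+0.05$.*

*(b) If $G_j\le2$, then $(j,x,t)\in Q(7R)$, $|z|\le2Z$ and $G_j\ge\Phi(j,x,t)-0.06$.*

*(c) $G_j\ge c(|y|^3+Z\tau^3)-CZ^4$ for all $y$ and all $\tau\ge0$.*

*Proof.* For a ridge, $\sigma=s+\tau$ equals $(\lambda_i-b)/\nu_i$, and

$$wE(\sigma,\tau)=\gamma_{i,b}(b-\lambda_i)_+^2\Big(1+\frac{3t+\sigma_-}{3T}\Big).$$

By Lemma 4, a sufficiently large polynomial $T$ gives

$$\Big|\sum_{\text{ridges}}wE-q(j,x,t)-\Phi\Big|\le0.05\quad\text{on }Q(7R).\tag{7}$$

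Below, "large $Z$" means that $Z$ exceeds a polynomial bound chosen after $T$ and $V$.

For (a), solve $\zeta=\tau$ for $z$. By (5), $|z|\le Z$ for large $Z$. The first term of (6) and all wall terms vanish, so (7) applies.

For (b) and (c), let $\eta=|\tau-\zeta|$, and let $\Delta$ be the largest value of $(s+\tau)_-$ among the walls. Then

$$|x|_\infty\le3R+t+\Delta,\qquad|z|\le Z+T+t+\Delta,\qquad|t|\le\eta+|\zeta-T|.\tag{8}$$

Insert these bounds into (5). For large $Z$, the multiple of $|\zeta-T|$ that appears on the right can be absorbed on the left. This leaves

$$|\zeta-T|\le2R+\frac{K_1}Z(1+\eta+\Delta),\tag{9}$$

where $K_1$ is polynomial and independent of $Z$. For $Z\ge K_1$, it follows that $|x|$, $|t|$ and $|\zeta-T|$ are $O(R+\eta+\Delta)$. Hence

$$|q(j,x,\zeta-T)|\le K_0(1+\eta^3+\Delta^3),$$

where $K_0$ is polynomial and independent of $T,V,Z$. We take $V=12(K_0+3)$.

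For $\tau\ge0$ we have $\eta^2(2\tau+\zeta)\ge\eta^3-4\zeta_-^3$. This is clear for $\zeta\ge0$, and for $\zeta<0$ the difference of the two sides is $(\eta-2\zeta_-)^2(\eta+\zeta_-)$. By (9), $W\zeta_-^3\le1+\eta^3+\Delta^3$ for large $Z$. The walls contribute at least $V\Delta^3/6$ to (6), and the ridge terms are nonnegative. Altogether,

$$G_j\ge(K_0+3)(2Z\eta^3+\Delta^3)-(K_0+1).\tag{10}$$

By (8) and (9), $|y|^3+Z\tau^3=O(Z^4+Z\eta^3+\Delta^3)$ for large $Z$. This proves (c).

If $G_j\le2$, then (10) gives $\Delta\le1$ and $\eta\le Z^{-1/3}$. For large $Z$, (8) and (9) now give $|t|\le3R$, $|x|_\infty\le7R$, $|z|\le2Z$ and $\zeta>0$. The first term of (6) is thus nonnegative, and $|q(j,x,\zeta-T)-q(j,x,t)|\le0.01$ for large $Z$. Part (b) follows from (7). $\square$

*Proof of Theorem 1.* Fix $T,V$ as in Lemma 5. We choose $1/\rho$, $W_1$, $Z$ and $1/\delta$ in this order. Each is a sufficiently large power of $N+R+\Lambda$, so none depends on the profiles. The symbols $K_2,K_3$ denote polynomial bounds that are independent of these four choices.

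*Zone $j$* consists of the points

$$X=(U_j(\delta y),\delta\tau)\quad\text{with}\quad\delta|y|\le\rho,\quad\alpha=\delta\tau\le\rho.$$

The *inner zone* is defined in the same way with $\rho'=\rho/(100n)$ in place of $\rho$. In a zone we put $\xi=\delta(|y|+\tau+Z)$, so that $\xi\le3\rho$. Let $\mathcal D$ be the set of points of the zones with $(j,x,t)\in Q(7R)$ and $|z|\le2Z$, and put $\Pi(X)=(j,x,t)$.

*Step 1: ridges and walls.* For each ridge $(i,b)$, use one pair with

$$a\ \text{ the unit vector along }\ \omega_i+\frac{2N\delta\mu_i}{\nu_i}e_n,\qquad\beta=\frac\pi2-\delta\Big(T+\frac b{\nu_i}\Big).$$

This single pair serves all $N$ zones. For each $j$ and each wall $s(y)=\omega\cdot y+s(0)$, use one pair with

$$a=U_j(\omega\tan\beta_0),\qquad\beta=\beta_0+\delta s(0),\qquad\beta_0=\frac1{20N}.$$

Each pair has the weight given in the table. For every member of $\mathcal L_j$, Taylor expansion in zone $j$ gives

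$$\beta-\theta(U_j(\delta y),a)=\delta s(y)+O(K_2\xi^2).\tag{11}$$

For a ridge this uses $\pi/2-\theta(u,a)=\arcsin(u\cdot a)$ and $u_j\cdot e_n=j/(2N)$. The wall facilities of other zones are invisible from zone $j$, and their pairs equal $2g(\alpha)$ there by Lemma 2(i).

Let $w_1$ be the total weight of all these pairs. Let $w_0$ be the total weight of $\mathcal L_j$, which does not depend on $j$. By Lemma 2(ii), (11), (5) and (6), the weighted sum of the pairs in zone $j$ is

$$2w_1g(\alpha)-(W+w_0)\frac{\alpha^3}3+\delta^3\big(G_j(y,\tau)-p_j(y)\big)+O(K_3\xi^4),\tag{12}$$

where

$$p_j(y)=\frac{W\zeta^3}6-\frac16\sum_{\mathcal L_j}ws^3-q(j,x,\zeta-T).$$

*Step 2: removing $p_j$.* The gradient of $W\zeta$ has norm at most $w_0$. So the coefficients of degree three in $p_j$ have a polynomial bound independent of $Z$. For small $\delta$, the same is true of all coefficients of $Y\mapsto\delta^3p_j(Y/\delta)$. Apply Lemma 3, scaled by this bound, to these polynomials. After enlarging $K_3$ we obtain

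$$\sum_i|\psi_i|\le K_3,\qquad\Psi(U_j(\delta y))=\delta^3p_j(y)+O(K_3\xi^4)\ \text{ in zone }j.$$

Place facilities at $a_i$ and $-a_i$ with weights $1+(\psi_i)_+$ and $1+(\psi_i)_-$, respectively. Let $w_2=O(N+K_3)$ be their total weight, and subtract the constant $\pi\sum_i(1+(\psi_i)_-)$ from their contribution. By Lemma 1, the result equals $\Psi(u)+w_2g(\alpha)$ in the zones, and it is at least $\Psi(u)\ge-\pi K_3$ everywhere.

*Step 3: excluding points outside the zones.* The points of $\Gamma$ at angle at least $\rho/4$ from all $u_j$ form $N-1$ short arcs and one long arc. Cut the long arc into four equal parts. For each of the resulting arcs, take the cap centered at its midpoint whose radius is half its length plus $\rho/8$. Add the caps of radius $\pi/2-2\rho'$ about $\pm e_1,\dots,\pm e_{n-2}$. This gives $N'=O(N)$ caps. Put

$$H=P_{e_1,0}+\sum_{\text{caps}}P_{a,\beta},$$

where $a$ is the center and $\beta$ the radius of the cap.

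Every cap is at angle at least $2\rho'$ from every $u_j$, and the antipode of its center is at angle at least $0.1$ from every $u_j$. By Lemma 2(i), each term of $H$ equals $2g(\alpha)$ in the inner zones. The first term equals $2g(\alpha)$ in the whole zones.

We claim that $H\ge c\rho^5$ outside the zones. If $\alpha>\rho$, this follows from $H\ge g(\alpha)$. Otherwise $u$ is at angle at least $\rho/2$ from all $u_j$. If $u$ is within $\rho/16$ of $\Gamma$, it lies at depth $\beta-\theta\ge\rho'$ in the cap of an arc. If not, then $|u\cdot e_k|\ge3\rho'$ for some $k\le n-2$, and $u$ lies at depth at least $\rho'$ in a cap about $\pm e_k$. By Lemma 2(iii), either that cap contributes at least $c\rho^3$, or $|X|-1\ge c\rho^3$. In the second case $g(\alpha)\ge c\rho^{9/2}$. This proves the claim.

Add the pairs in $W_1H+W_2P_{e_1,0}$, where $W_2$ is defined by

$$2w_1+w_2+2(N'+1)W_1+2W_2=W+w_0 .$$

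Since $Z$ is chosen after $W_1$, we have $W_2>0$. Let $f_0$ be the sum of all subtracted constants, including those in the pairs. For large $W_1$ we have $f-f_0\ge2$, and hence $F>1$, outside the zones.

*Step 4: comparison with $G_j$.* Adding the three contributions gives, in inner zone $j$,

$$f-f_0=\delta^3G_j+(W+w_0)\big(g(\alpha)-\alpha^3/3\big)+O(K_3\xi^4).\tag{13}$$

In the rest of zone $j$ we bound the cap terms below by zero. Since $\alpha^3/3\le g(\alpha)\le\alpha^3$ there, the whole zone satisfies

$$F\ge G_j-2N'W_1\tau^3-CK_3\rho\,(|y|^3+\tau^3+Z^3).$$

By Lemma 5(c), choosing first $\rho$ small and then $Z$ large yields $F\ge c(|y|^3+\tau^3)-CZ^4$. Thus $F\le1$ implies $|y|+\tau\le CZ^2$, and this bound also holds on $\mathcal D$. For small $\delta$, all points satisfying it lie in inner zones, and (13) gives $|F-G_j|\le0.01$ at them. Parts (a) and (b) now follow from Lemma 5.

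*Step 5: visibility.* By Lemma 1 and (11), for small $\delta$ the following holds on the part of $\mathcal D$ in zone $j$. The facility $(a,\beta)$ of a member of $\mathcal L_j$ is visible if $s+\tau\ge1/(30\Lambda)$, and invisible if $s+\tau\le-1/(30\Lambda)$.

In particular, each such point sees one of the two $z$-wall facilities of zone $j$, which no point of another zone sees. If two points in the same zone differ by at least $0.1$ in $\lambda_i$, some knot lies between the two values at distance at least $1/30$ from both. Exactly one of the points sees the facility of that ridge. This proves (c).

Finally, there are $O(\Lambda^5(N+R))$ ridge pairs and $O(N)$ other facilities. All weights are polynomial, and all facilities have norm $O(1/\delta)$. $\square$

## 4 Cells of Algebraic Invariance

In the plane, the CAI's are bounded by shadow boundaries and by the bisection rays opposite the facilities. For $n\ge3$ these rays do not separate space, and Lemma 1 gives a single formula on the whole shadow of a facility. We therefore define a *CAI* as a maximal connected subset of $\mathcal F$ whose points all see the same facilities.

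**Lemma 6.** *There are $O(M^n)$ CAI's.*

*Proof.* Visibility from a fixed point is determined by the signs of $O(1)$ polynomials of bounded degree. The sign conditions of $O(M)$ such polynomials have $O(M^n)$ connected components in total (Basu *et al.*, 2006). $\square$

The next result shows that no rule based on the positions of the facilities can always reduce the search to $o(M^n)$ cells.

**Theorem 2.** *Let $n\ge3$. For every sufficiently large $M$ there are at most $M$ facilities and at least $cM^n$ subsets of $\mathcal F$, no two of which meet the same CAI, with the following properties.*

*(i) For one choice of positive weights, each subset contains a local minimizer of $f$ and a connected component of one common level set $\{f\le f_1\}$.*

*(ii) For each subset there is a choice of positive weights for which it contains all global minimizers.*

*Proof.* We use the coordinates

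$$v_0=j,\quad v_1=t+x_1,\quad v_2=t-x_1,\quad v_{k+1}=2(t+x_k)\quad(2\le k\le n-2).\tag{14}$$

If $v_1,\dots,v_{n-1}\in[0,R]$, then $(j,x,t)\in Q(R)$. Apply Theorem 1 with $R=N$, $\Lambda=n$, and the $n$ forms $v_1,\dots,v_{n-1},v_0+v_1$. This uses $O(N)$ facilities. For $\bar v\in\{1,\dots,N\}^n$, let $\mathcal D_{\bar v}$ be the set of points of $\mathcal D$ whose image satisfies $|v-\bar v|_\infty\le0.3$. By Theorem 1(c), no two of these $N^n$ compact sets meet the same CAI.

For (i), give the first $n-1$ forms the profile $\operatorname{dist}(\cdot,\mathbb Z)$, and give the last form the profile $0$. By Theorem 1(b), every point of $\{F\le0.2\}$ lies in $\mathcal D$ and has its image within $0.3$ of an integer point. Hence $\mathcal D_{\bar v}$ meets this level set in a relatively open and closed subset. By Theorem 1(a), the minimum of $F$ on $\mathcal D_{\bar v}$ is at most $0.1$. So this subset is nonempty, and a point attaining the minimum is a local minimizer in $\mathcal F$.

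For (ii), use the profiles $\varphi_i(\lambda)=\min(1,|\lambda-\lambda_i(\bar v)|)$. The facilities do not change. Now $\min F\le0.1$, so every global minimizer satisfies $\Phi(\Pi(X))\le0.2$ and therefore lies in $\mathcal D_{\bar v}$. $\square$

Part (i) also rules out other decompositions. If $\mathcal F$ is covered by sets on each of which the level sets of $f$ are connected, then $\Omega(M^n)$ sets are needed in this example.

## 5 Algorithms and Lower Bounds

Assume that all coordinates and weights are rationals with at most $L$ bits, where $L\ge\log_2M$. To *solve* (1) means to compute its optimal value with error at most $2^{-L}$. Time is counted in bit operations.

We use polynomial partitioning (Guth, 2015) in the algorithmic form of Agarwal *et al.* (2021). Consider $m$ semialgebraic sets in $\mathbb{R}^n$ of bounded complexity and dimension less than $n$, and let $D$ be a constant. There is a nonzero polynomial of degree $O(D)$ such that each of the $O(D^n)$ components of the complement of its zero set meets $O(m/D)$ of the sets. It is found in expected $O(m)$ steps by partitioning a random sample of constant size and testing the result against each set.

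Each step is a problem of constant size in the first-order theory of the reals. For inputs with $O(L)$ bits it therefore takes $L^{O(1)}$ bit operations, and the components have descriptions of bounded complexity with integer coefficients of $L^{O(1)}$ bits (Basu *et al.*, 2006).

**Theorem 3.** *For fixed $n\ge3$ and $\varepsilon>0$, problem (1) can be solved in expected time $M^{n+\varepsilon}L^{O(1)}$.*

*Proof.* Projection onto a ball containing $B$ and all facilities does not increase barrier distances. So we may restrict $X$ to $\mathcal F_0=\{1\le|X|\le n2^{L+1}\}$.

By Lemma 1, $l_B(X,A)$ is built from the following univariate functions:

- $\sqrt v$ at $v=|X-A|^2$;
- $\sqrt v-\arctan\sqrt v$ and $(1+v)^{-1/2}$ at $v=|X|^2-1$;
- $\arccos v$ at $v=X\cdot A/(|X||A|)$.

Divide the range of each argument into $O(L)$ intervals that shrink dyadically towards $0$, or towards $\pm1$ for the arccosine. On the end intervals, of length $2^{-CL}$, approximate the function by a constant. On each other interval it is analytic and bounded by $2^{O(L)}$ in the concentric complex disc of twice the radius, so a Taylor polynomial of degree $O(L)$ suffices. Composing these approximations gives

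$$\tilde f=\sum_{i=1}^{m}\mathbf 1_{S_i}f_i,\qquad m=O(ML^2),\qquad|\tilde f-f|\le2^{-L-1}\ \text{on }\mathcal F_0 .$$

Here each $S_i$ is semialgebraic of bounded complexity. Each $f_i$ is a polynomial of degree $O(L^2)$ with dyadic coefficients of $L^{O(1)}$ bits.

We now follow the recursion that Agarwal *et al.* use for point location. Partition with respect to the boundaries of the $S_i$. If a component misses the boundary of $S_i$, then $\mathbf 1_{S_i}$ is constant on it. Add all such terms to a polynomial stored with the component, and recurse on the remaining sets. When only a constant number of sets remain, split by those sets. For sufficiently large $D$, the recurrence

$$\mathcal T(m)\le CD^n\,\mathcal T(Cm/D)+mL^{O(1)}$$

gives expected time $m^{n+\varepsilon}L^{O(1)}$.

The region of a leaf is the intersection of $\mathcal F_0$ with the $O(\log m)$ sets on its path. On this region $\tilde f$ is a single polynomial. Its infimum is found within $2^{-L-1}$ in time $L^{O(1)}$ by bisection and a decision procedure in fixed dimension. The leaves cover $\mathcal F_0$ except for parts of finitely many algebraic hypersurfaces. Since $f$ is continuous, the smallest value found has the required accuracy. $\square$

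The *Strong Exponential Time Hypothesis* (SETH; Impagliazzo and Paturi, 2001) states that there is no $\varepsilon>0$ such that, for every $k$, $k$-SAT with $d$ variables can be decided in time $O(2^{(1-\varepsilon)d})$. We use the version that includes randomized algorithms.

The reduction below encodes truth assignments by residues modulo primes. This idea goes back to Stockmeyer and Meyer (1973), and Chinese remaindering also appears in the geometric lower bounds of Chen (2018) and Saha *et al.* (2026). Here we must express each clause by a form of the restricted type (4).

**Theorem 4.** *Assume SETH and let $\varepsilon>0$. For fixed $n\ge4$, problem (1) cannot be solved in time $M^{n-\varepsilon}L^{O(1)}$. For $n=3$ it cannot be solved in time $M^{2-\varepsilon}L^{O(1)}$.*

*Proof.* We may assume $\varepsilon<1$. First let $n\ge4$, and take a $k$-CNF formula with $d$ variables and $O(d^k)$ clauses. Implied constants may now depend on $k$.

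*Encoding assignments.* Split the variables into at most $\ell=\lceil\sqrt d\,\rceil$ blocks of size at most $\ell$. Give each block its own prime between $2^\ell$ and $2^{\ell+1}$, and distribute the blocks evenly among the $n$ coordinates (14). An integer point $v$ encodes an assignment as follows: a block with prime $p$ and coordinate $v_i$ is read from the last binary digits of $v_i\bmod p$. By the Chinese remainder theorem, every assignment is encoded by a point of $\{1,\dots,N\}^n$, where $N=R=2^{d/n+O(\sqrt d)}$.

*Encoding clauses.* For $\mu\in\mathbb Z$ and $m=(m_1,m')\in\mathbb Z\times\mathbb Z^{n-3}$, consider

$$\begin{aligned}\lambda_{\mu,m}&=\mu j+(m_1^2-|m'|^2)x_1+2m_1\sum_{i=2}^{n-2}m_ix_i+|m|^2t\\&=\mu v_0+m_1^2v_1+|m'|^2v_2+m_1\sum_{i=2}^{n-2}m_i(v_{i+1}-v_1-v_2).\end{aligned}$$

The coefficient vector of $x$ has norm $|m|^2$, so this form is of type (4) when $m\neq0$. The parameters $(\mu,m)=(1,0)$, $(0,e_1)$, $(0,e_2)$ and $(0,e_1+e_i)$ give $v_0$, $v_1$, $v_2$ and $v_{i+1}$, respectively. This is where $n\ge4$ is used.

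For a clause, let $p^*=2^{O(\sqrt d)}$ be the product of the primes of its blocks. Choose the entries of $(\mu,m)$ in $\{1,\dots,p^*\}$ so that, modulo each of these primes, they agree with the parameters of the corresponding coordinate. At an integer point, $\lambda_{\mu,m}(v)\bmod p^*$ then determines all variables of the clause. So there is a nonempty $p^*$-periodic set $I\subset\mathbb Z$ such that the clause is satisfied exactly when $\lambda_{\mu,m}(v)\in I$. Give this form the profile $\min(1,2\operatorname{dist}(\cdot,I))$.

Add the forms $v_1,\dots,v_{n-1}$ with the profile $\min(1,\Lambda\operatorname{dist}(\cdot,\mathbb Z))$. Choose $\Lambda=2^{O(\sqrt d)}$ large enough for these data to be a ridge system, and at least twice the sum of the absolute coefficients of any form in the coordinates $v$.

If the formula is satisfiable, then $\Phi$ has a zero in $Q(R)$. Conversely, suppose that $\Phi(v)<1$. Then $|v-\bar v|_\infty<1/\Lambda$ for an integer point $\bar v$. For every clause we have $|\lambda(v)-\lambda(\bar v)|<1/2$ and $\operatorname{dist}(\lambda(v),I)<1/2$. Hence $\lambda(\bar v)\in I$, and $\bar v$ encodes a satisfying assignment. By Theorem 1, $\min F\le0.1$ if the formula is satisfiable, and $\min F\ge0.9$ otherwise.

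*Size and running time.* We have $M\le2^{d/n+o(d)}$. All data, the number $1/\delta$ and the norm of some minimizer are $2^{O(d)}$. Rounding the data to $L=O(d)$ bits, with the facilities kept in $\mathcal F$, therefore preserves a gap that an error of $2^{-L}$ cannot close.

The rounded instance and $f_0$ can be computed in time $(N^2+R)2^{o(d)}$. Indeed, Lemma 4 is explicit. The expression $p_j(y)$ in (12) is a cubic in $(j,y)$ and has to be formed only once. The Neumann series in Lemma 3 needs $O(d)$ multiplications of a vector by a matrix of order $O(N)$.

The assumed algorithm thus decides the formula in time $2^{2d/n+o(d)}+2^{(1-\varepsilon/n)d+o(d)}$ for every $k$. This contradicts SETH.

For $n=3$, assign a fraction $\frac12-\frac\varepsilon8$ of the blocks to $v_0$ and the rest to $v_1$. For the clauses use forms $\mu v_0+\nu v_1$, with $\mu,\nu\in\{1,\dots,p^*\}$ chosen by Chinese remaindering as before. Now $N=2^{(1/2-\varepsilon/8)d+o(d)}$ and $R=2^{(1/2+\varepsilon/8)d+o(d)}$. The total time is at most $2^{(1-\varepsilon/4)d+o(d)}$, which again contradicts SETH. $\square$

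## 6 Conclusions

The convexity theorem for one circular barrier does not extend beyond the plane. For one ball in fixed dimension $n\ge3$, the $O(M^n)$ cells of algebraic invariance can contain $\Omega(M^n)$ separated local minima, and the global optimum can be moved among as many cells by changing only the weights. For $n\ge4$ and under SETH, the number of cells also gives the correct exponent for the time needed to solve the problem to high accuracy.

Several questions remain. For $n=3$, our bounds on the time exponent are $2$ and $3$; the gap arises because (4) then offers only two directions $\omega_i$. Our examples use weights of polynomially different sizes and gaps of inverse polynomial size. They therefore do not settle the case of equal weights, or approximation with a fixed relative error. Finally, since convexity fails, Lemma 6 does not bound the number of local minima inside a cell. We do not know whether the total number of isolated local minima is $O(M^n)$.
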